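# MIXED LIBRARIES FOR QUANTIZED NEURAL COMPUTATION: PRODUCT LAWS, SPARE LAYERS, AND EDGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A residual computation that reuses $M$ spectral modes over $D$ layers cannot have worst-case error of smaller order than $D^{-1}$. We determine what changes when the library may store convex mixtures of modes, a choice that leaves the target class unchanged. For every doubling spectrum, we find the minimax $\ell_1$ error up to constants, uniformly in $D$ and $M$. The Cesàro sum that governs single modes is replaced by a maximum over an explicit spectral window. For $a_i\asymp i^{-p}$ with $p>1$ and $D\ge\sqrt M$, the error has order
$$M^{-p}+\frac{1}{D\,M^{(p-1)/2}\log(eM)}.$$
Depth and library size therefore multiply. The product term comes from targets that occupy almost every layer, and we determine how spare layers remove it. We also find the product exponent in every $\ell_q$ task norm. Finally, when the operations form a polytope with $V$ vertices and $E$ edges, the optimal depth exponent for a fixed library size $M\ge V$ is exactly $1+\lfloor (M-V)/(2E)\rfloor$.

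## 1 INTRODUCTION

A depth–library law depends on what the library is allowed to store. Patel & Soltanalian (2026) consider modes $a_ie_i$ with decreasing amplitudes and targets in their closed convex hull with the origin. A library holds $M$ modes, and each of $D$ layers adds one of them, scaled by $1/D$, or stays idle. They prove that the minimax $\ell_1$ error is
$$\Delta_a(D,M)=\frac1{2D}\sum_{i=1}^{2D}\max\{a_i,a_{M+1}\}. \tag{1}$$
For $a_i\asymp i^{-p}$ with $p>1$, this has order $M^{-p}+D^{-1}$. The two resources act separately, and all summable spectra have the same depth exponent.

In this model the targets are mixtures, while the library entries are single modes. A mixture is itself a residual operation, and it could be stored in one library slot.

**The question.** *What is the joint scaling law when the library may be chosen from the target class itself?*

Mixtures allow a layer to spend only a fraction of its step on a mode. The rest of that step must then be spent on something else the target needs. The library has to anticipate these pairings before the target is known, and their number determines the law.

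**Contributions.**

**C1. A sharp joint frontier.** We determine the error up to constants for all doubling spectra and all resource budgets. The critical logarithm in (1) disappears, and the summable power-law phase acquires a product term.

**C2. The value of spare layers.** The same theorem covers $s$ additional layers of unchanged step size, for every $0\le s\le D$.

**C3. A task-dependent product exponent.** For $p>1/q$, we obtain the $\ell_q$ law up to logarithmic factors.

**C4. An exact exponent at finite width.** For every polytope of operations, each additional order of convergence costs exactly two library entries per edge.

Section A collects elementary estimates. Sections B and C prove the main theorem, and Sections D and E prove the other two.

## 2 THE MIXED-LIBRARY WIDTH

Let $a_1\ge a_2\ge\cdots>0$. The *mass* of a nonnegative vector is $|x|=\sum_i x_i$. Put
$$\Lambda=\{\lambda\ge0:|\lambda|\le1\},\qquad \|x\|_{a,q}=\|(a_ix_i)_i\|_{\ell_q}.$$
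A vector $\lambda\in\Lambda$ represents the operation $(a_i\lambda_i)_i$. A *library* is a finite set $Q\subset\Lambda$, and its elements are *letters*. A *word* is a finite sequence of letters, with repetition allowed.

**Definition 1** (Mixed-library width). *For integers $D,M\ge1$ and $0\le s\le D$,*
$$W_q(D,M;s)=\inf_{\substack{Q\subset\Lambda\\ \#Q\le M}}\ \sup_{\lambda\in\Lambda}\ \min_{\substack{0\le T\le D+s\\ z^1,\dots,z^T\in Q}}\Big\|\lambda-\frac1D\sum_{l=1}^Tz^l\Big\|_{a,q}. \tag{2}$$

We write $W_q(D,M)$ when $s=0$. This is the shared-library reachable width of Patel & Soltanalian (2026, Definition 1) for the convexified operation family. Restricting $Q$ to coordinate vectors, with $q=1$, gives (1).

## 3 A SHARP LAW FROM A SPECTRAL WINDOW

Logarithms are natural unless marked otherwise. Write $a(x)=a_{\lceil x\rceil}$ and define
$$\Phi(x,y)=x\log(1+y/x),\quad \Phi(0,y)=0,\qquad \mu(x)=\frac{x}{\log(eM/x)}\quad(0<x\le M).$$
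Informally, $D$ layers and $M$ letters can resolve $\Phi(D,M)$ modes, and resolving $x$ modes takes $\mu(x)$ layers. The window has endpoints
$$k=\max\{\Phi(D,\sqrt M),\ \Phi(s,M)\},\qquad N=\Phi(D,M).$$

**Theorem 2** (Windowed spectral frontier). *Suppose the spectrum is doubling: $a_i\le Aa_{2i}$ for all $i$. For all $D,M\ge1$ and $0\le s\le D$,*
$$\boxed{W_1(D,M;s)\asymp a_M+\frac1D\sup_{k\le x\le N}\frac{x\,a(x)}{\log(eM/x)}.} \tag{3}$$
*The constants depend only on $A$.*

The lower bound allows arbitrary real mixtures. The letters constructed for the upper bound each involve $O(\log(eM))$ modes and have rational coefficients with $O(\log(eM))$ bits.

The square root has a simple origin. Suppose a target spends almost all its mass on one mode $j$. Almost every letter in an accurate word must then have more than half its mass on $j$. Among about $\sqrt M$ candidates for $j$, one has at most about $\sqrt M$ such letters. They span too few directions to correct all the leading modes, and the remaining layers are too few to compensate.

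**Corollary 3** (Power-law phases). *If $a_i\asymp i^{-p}$ with $p>0$, then*
$$W_1(D,M;s)\asymp\begin{cases}\Phi(D,M)^{-p},&p\le1,\\[1mm] M^{-p}+\dfrac{k^{1-p}}{D\log(eM/k)},&p>1.\end{cases} \tag{4}$$
*In particular, for $p>1$ and $D\ge\sqrt M$,*
$$W_1(D,M)\asymp M^{-p}+\frac1{D\,M^{(p-1)/2}\log(eM)}. \tag{5}$$

At $p=1$ and $D=M=n$, mixtures improve the error from $(\log n)/n$ to $1/n$. For $p>1$ they change the exponent:

| Library | Error at $D=M=n$ | Depth needed for error $O(M^{-p})$ |
|---|---|---|
| Single modes, by (1) | $n^{-1}$ | $M^p$ |
| Mixtures, $s=0$ | $n^{-(p+1)/2}/\log n$ | $M^{(p+1)/2}/\log M$ |
| Mixtures, $s=D$ | $n^{-p}$ | $M$ |

Thus two ways of doubling the layer count have very different effects in the summable phase. Halving the step size gains only a constant factor. Keeping the step size and using the new layers as spares gains a power of $n$.

## 4 TASK GEOMETRY SETS THE PRODUCT EXPONENT

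**Theorem 4** (Task-dependent product law). *Let $1\le q\le\infty$ and $a_i\asymp i^{-p}$ with $p>1/q$. Put*
$$\gamma=\frac{p}{2p+1-1/q}.$$
*For all $D,M\ge1$, the width $W_q(D,M)$ is within a factor $C\log^C(eM)$ of*
$$M^{-p}+\frac1D\min\{D,M^\gamma\}^{-(p-1/q)}, \tag{6}$$
*where $C$ does not depend on $D$ or $M$.*

These widths describe routed adapters. Given features $\varphi_i$ of unit $L^q$ norm, let the letter $z$ add $D^{-1}\sum_i z_ia_i\varphi_i(x)e_i$ to the output. The modes write to separate coordinates, so the $L^q(\ell_q)$ prediction error is exactly the norm in (2). For squared $L^2$ loss and $D\ge M^\gamma$, the product term becomes $D^{-2}M^{-2p(2p-1)/(4p+1)}$, up to logarithms.

## 5 FINITE WIDTH PRODUCES A STAIRCASE

A finite family of additive operations, with arbitrary overlap, has a polytope $P$ as its convex hull. In any norm, define
$$W_P(D,M)=\inf_{Q\subset P,\ \#Q\le M}\ \sup_{x\in P}\ \min_{z^1,\dots,z^D\in Q}\Big\|x-\frac1D\sum_l z^l\Big\|.$$
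Here an idle operation, if present, counts as a letter.

**Theorem 5** (Vertex–edge law). *Let $P$ have positive dimension, $V$ vertices and $E$ edges. For fixed $M\ge V$, as $D\to\infty$,*
$$W_P(D,M)\asymp D^{-\alpha},\qquad \alpha=1+\Big\lfloor\frac{M-V}{2E}\Big\rfloor. \tag{7}$$
*The constants depend on $P$, $M$ and the norm.*

Faces of dimension two or more play no further role. For a spectrum with $J$ nonzero modes, a free idle operation and $M\ge J$, the exponent is $1+\lfloor (M-J)/(J(J+1))\rfloor$. First-order synthesis is therefore optimal until the library reaches $J^2+2J$ letters.

## 6 RELATED WORK AND CONCLUSION

**Positioning.** The closest work is Patel & Soltanalian (2026), which supplies the width, the spectral class, the adapter realization and (1). Their Theorem 2 obtains a depth–library interaction from a specially designed register readout. Equation (5) finds one in the additive spectral class. Soltanalian (2026) proves first-order synthesis for declared libraries and accounts for the description length of learned codebooks.

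Approximate Carathéodory theorems average points from a given set (Barman, 2015; Reis & Rothvoss, 2022; Tinarrage, 2026), as does approximation of distributions by types (Böcherer & Geiger, 2013). Here the set is optimized. Sums of optimized codewords also appear in additive quantization (Babenko & Lempitsky, 2014), without our constraint on the codewords. At $D=1$, (3) recovers the classical entropy order of diagonal operators (Gordon et al., 1987).

The proofs borrow three ideas. Volume comparison against unions of subspaces is standard for nonlinear widths (Temlyakov, 1998). Filling a partial letter with mass from a heavier block adapts the alias method (Walker, 1977). Geometric denominations are classical in the postage stamp problem (see Tripathi, 2008). The restricted planar bases of Kohonen et al. (2018) are a discrete relative of $W_P(2,M)$.

**Conclusion.** The universal $D^{-1}$ phase belongs to libraries of single modes. With mixtures, the error depends on how many pairings the library stores and how many layers the target leaves free. Our results concern state-independent operations, exact arithmetic and libraries chosen for the given depth. The logarithmic factors for $q>1$ remain undetermined.

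# A NOTATION AND ELEMENTARY ESTIMATES

In Sections B–D we multiply targets and errors by $D$. A target is then a vector $t\ge0$ with $|t|\le D$, and the *value* of a word is the sum of its letters. Write $[n]=\{1,\dots,n\}$, and let $\Lambda_n$ be the part of $\Lambda$ supported on $[n]$.

The function $\Phi$ is nondecreasing in both arguments and satisfies $\Phi(x,y)\le y$. Hence $k\le N\le M$. The function $\mu$ is increasing, with $\mu(cx)\le c\mu(x)$ for $0<c\le1$. We also use the standard inequality
$$\log(1+y)\le y/\sqrt{1+y}\qquad(y\ge0). \tag{8}$$

**Lemma 6** (Layers and resolved modes). *We have $\mu(\Phi(x,M))\le2x$ for all $x>0$, and $\mu(\Phi(x,M))\ge x/2$ for $0<x\le M$. Moreover, $\mu(k)\ge1/4$.*

*Proof.* With $y=M/x$,
$$\mu(\Phi(x,M))=\frac{x\log(1+y)}{\log\big(ey/\log(1+y)\big)}.$$
By (8), the denominator is at least $\frac12\log(1+y)$. For $y\ge1$, it is at most $\log(4y)\le2\log(1+y)$. Finally, $k\ge\log(1+\sqrt M)$, so $\log(eM/k)\le\log(4M)\le4k$. □

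For $x>0$ and $y\ge0$, put $H(x,y)=x+\Phi(x,y)$. The number of values of words of length at most $x$ over at most $y$ letters is bounded by
$$\binom{\lfloor x\rfloor+\lfloor y\rfloor}{\lfloor x\rfloor}\le e^{H(x,y)}. \tag{9}$$

# B PROOF OF THE SPECTRAL LOWER BOUND

## B.1 The library floor

Each letter has at most three coordinates exceeding $1/4$. Some $j\le4M$ therefore satisfies $z_j\le1/4$ for every letter $z$. A word of length at most $2D$ has $j$th coordinate at most $D/2$. The target $De_j$ gives
$$W_q(D,M;s)\ge a_{4M}/2. \tag{10}$$

## B.2 A target that occupies almost every layer

**Lemma 7** (Dominant-mode obstruction). *Let $1\le n\le h$ be integers, $0<m\le D$, and $s\le4m$. Suppose $H(12m,M)\le Bn$ and either*
$$M/h\le n/2\qquad\text{or}\qquad H(2D,M/h)\le Bn.$$
*Then*
$$D\,W_q(D,M;s)\ge m\min\Big\{a_{2h},\ \frac{e^{-4B}}{144}\,n^{1/q-1}a_n\Big\}.$$

*Proof.* Let $Q$ have worst-case error $\mathcal E$. We may assume $\mathcal E\le ma_{2h}$. The sets $Q_j=\{z\in Q:z_j>1/2\}$ are disjoint, so $\#Q_j\le M/h$ for some $h<j\le2h$.

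For $u\in\Lambda_n$, take a best word for the target $(D-m)e_j+mu$. Its $j$th coordinate is at least $D-m-\mathcal E/a_j\ge D-2m$. Thus
$$\sum_l(1-z^l_j)\le s+2m\le6m,$$
and at most $12m$ of its letters lie outside $Q_j$.

Project onto $[n]$ and divide by $m$. By Hölder's inequality, the result is within $\ell_1$ distance
$$\epsilon=\frac{n^{1-1/q}\mathcal E}{ma_n}$$
of $u$. By (9), the letters outside $Q_j$ contribute one of at most $e^{Bn}$ vectors. Under the first alternative, the contribution of $Q_j$ lies in a fixed subspace of dimension at most $n/2$. Under the second, it takes at most $e^{Bn}$ values.

In both cases, $\Lambda_n$ is within $\epsilon$ of at most $e^{2Bn}$ affine subspaces of dimension at most $n/2$. In particular, $\epsilon>0$. If $\epsilon>1$, we are done.

Otherwise, the points of each subspace within $\epsilon$ of $\Lambda_n$ form a set of diameter at most $4$. The volumetric covering bound covers this set by $(9/\epsilon)^{n/2}$ balls of radius $\epsilon$. Doubling all the radii covers $\Lambda_n$, whose volume is $2^{-n}$ times that of the unit $\ell_1$ ball. Therefore
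$$2^{-n}\le e^{2Bn}(9/\epsilon)^{n/2}(2\epsilon)^n,$$
which gives $\epsilon\ge e^{-4B}/144$. □

*Proof of Theorem 2: lower bound.* By (10) and doubling, $W_1\gtrsim a_M$. If $s>M$, then $k\ge M\log2$ and $\mu(x)\le M<D$. The second term of (3) is then $O(a_M)$, and we are done.

Assume $s\le M$ and fix $x\in[k,N]$. Set
$$n=\lceil x\rceil,\qquad h=5n,\qquad m=\mu(x)/2.$$
Lemma 6 gives $m\le D$ and $s\le4m$. With $\ell=\log(eM/x)\ge1$,
$$H(12m,M)=\frac{6x}{\ell}\log\Big[e\Big(1+\frac{M\ell}{6x}\Big)\Big]\le\frac{6x}\ell\big(\ell+\log(2\ell)\big)\le12n.$$

If $D\ge\sqrt M$, then $n\ge\sqrt M\log2$, so $M/h\le n/2$. If $D<\sqrt M$, then $n\ge\Phi(D,\sqrt M)\ge D\log2$. In that case $h\ge D$ and
$$H(2D,M/h)\le2D+4D\log(1+\sqrt M/D)\le7n.$$
Lemma 7 applies with $B=12$. Since $a_{10n}\ge A^{-4}a_n$, it gives $DW_1\gtrsim\mu(x)a(x)$. □

# C PROOF OF THE SPECTRAL UPPER BOUND

We first split a target into letters of mass one and a small number of partial letters. We then fill the partial letters so that they waste no layers. The last step chooses the spectral scale at which to use these constructions.

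## C.1 Units, fragments, and carriers

Fix integers $n\ge L\ge w\ge1$ and integer digit lengths $b_1\ge\dots\ge b_n\ge0$. Let $g=\lceil n/L\rceil$. Partition $[n]$ into its residue classes modulo $g$, called *blocks*. Each block has at most $L$ coordinates.

Split each block $I$ into at most $\lceil L/w\rceil$ *cells* of size at most $w$. Separately, split its digit positions $\{(i,j):i\in I,\ 1\le j\le b_i\}$ into $\lceil w^{-1}\sum_{i\in I}b_i\rceil$ *packets* of size at most $w$. Put
$$\beta_I=2\lceil L/w\rceil+\Big\lceil w^{-1}\sum_{i\in I}b_i\Big\rceil.$$
We use three kinds of vectors in $\Lambda$, all supported on $I$.

- A *unit* has mass one and entries in $L^{-1}\mathbb N_0$.
- A *carrier* is supported on one cell, has mass one, and has entries in $w^{-1}\mathbb N_0$.
- A *fragment* is either a vector on one cell with entries in $L^{-1}\mathbb N_0$ and mass at most $w/L$, or a sum of the vectors $2^{-j}e_i/L$ over a subset of one packet.

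Since $\binom{2j}{j}\le4^j$, a block has at most $4^L$ units, $\beta_I4^w$ carriers and $\beta_I4^w$ fragments.

A nonnegative vector of mass at least $2$ on a block dominates a unit coordinatewise, because rounding down to multiples of $1/L$ loses mass at most one. Likewise, a vector of mass at least $\beta_I$ on $I$ has mass at least $2$ on some cell, and so dominates a carrier.

**Lemma 8** (Block decomposition). *Every $x\ge0$ supported on $I$ is a sum of units, at most $\beta_I$ fragments, and a residual $r$ satisfying*
$$0\le r_i\le2^{-b_i}/L. \tag{11}$$

*Proof.* Round $x$ down to multiples of $1/L$. Group the resulting pieces of mass $1/L$ into units until fewer than $L$ pieces remain. Within each cell, group the remaining pieces into as few batches of at most $w$ as possible. This gives at most $L/w+\lceil L/w\rceil$ fragments. The first $b_i$ binary digits of the rounding remainders give one further fragment per packet. □

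## C.2 Synthesis without wasted layers

**Lemma 9** (Filling the fragments). *Let $\beta\ge\max_I\beta_I$ be an integer. There is a library of size at most*
$$(g\beta)^2\,16^w+3g\beta\,16^L \tag{12}$$
*that contains all units and fragments and has the following property. For every $t\ge0$ on $[n]$ with $|t|\ge7g\beta$, some word of length at most $\lceil|t|\rceil$ has value $t-r+\eta u$. Here $r$ satisfies (11), $u$ is a unit, and $0\le\eta\le2^{-b_1}$.*

*Proof.* Store the following letters:

1. all units and fragments;
2. $f+(1-|f|)\sigma$, for every fragment $f$ and carrier $\sigma$;
3. $f+(1-|f|)u$, for every fragment $f$ and unit $u$ of the same block;
4. $(1-d2^{-jw})u$, for every unit $u$ and integers $0\le d<2^w$, $1\le j\le\beta$.

The second family has size at most $(g\beta)^216^w$. Each of the others has size at most $g\beta16^L$.

Maintain a remainder $x$, initially $t$. To *clear* a block, decompose its current remainder by Lemma 8, emit the units, and discard the residual. Emit each fragment as a letter of type 2, using a carrier dominated by the current remainder on another block. Subtract each emitted letter from $x$. Every such letter has mass one, and $x$ stays nonnegative.

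*Light blocks.* First clear all blocks of initial mass less than $5\beta$, taking each carrier from a block of current mass greater than $6\beta$. Such a donor exists at each step. Indeed, $\sum_I(|x_I|-6\beta)_+$ starts at $g\beta$ or more and falls by at most one at each of at most $g\beta$ withdrawals. At least one block remains afterwards, and all remaining blocks have mass at least $5\beta$.

*Heavy blocks.* Order the remaining blocks. Clear each one except the last, taking carriers from its successor. A successor loses mass at most $\beta$, so it can supply every carrier. The last block retains mass at least $4\beta$.

*The last block.* Choose a unit $u\le x/(2\beta)$. Decompose $x-2\beta u$ by Lemma 8. Emit its units, emit its fragments as letters of type 3 using $u$, and discard the residual. The remainder is now $\theta u$ with $\beta\le\theta\le2\beta$. If $T$ letters have been emitted in total, then $T+\theta\le|t|$.

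Expand in base $2^w$:
$$\lceil\theta\rceil-\theta=\sum_{j=1}^\beta d_j2^{-jw}+\eta,\qquad 0\le\eta<2^{-\beta w}\le2^{-b_1}.$$
Emit the $\beta$ letters $(1-d_j2^{-jw})u$ and $\lceil\theta\rceil-\beta$ copies of $u$. Their sum is $(\theta+\eta)u$. The total length is $T+\lceil\theta\rceil\le\lceil|t|\rceil$. □

## C.3 Two libraries for a doubling spectrum

For the rest of Section C, errors are measured in $\|\cdot\|_{a,1}$ and constants depend only on $A$. At scale $n$, choose
$$b_i=\lceil\log_2(a_i/a_n)\rceil\le1+\lceil\log_2(n/i)\rceil\log_2A.$$
Then
$$b_1\le C\log(2n),\qquad\sum_{i\le n}b_i\le Cn,\qquad\sum_{i\in I}b_i\le b_1+CL. \tag{13}$$
For the last bound, compare each term of a residue class, except the first, with the average of the $g$ preceding terms. A residual satisfying (11) has error at most $na_n/L$. The term $\eta u$ in Lemma 9 has error at most $a_n$.

**Proposition 10** (Synthesis with free layers). *There is $C_1\ge1$ such that the following holds with $\nu(n)=C_1(1+\mu(n))$, for every sufficiently small $c>0$. One library of size at most $M/2$ serves all powers of two $1\le n\le cM$: every $t\ge0$ on $[n]$ has a word of length at most $|t|+\nu(n)$ and error at most $\nu(n)a_n$.*

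*Proof.* At scale $n$, take
$$w=L=\min\{n,\lceil\tfrac14\log(eM/n)\rceil\}$$
and store all units and fragments. We have $n/L\le1+4\mu(n)$ and $\sum_I\beta_I\le3g+Cn/L=O(n/L)$. Lemma 8 gives the length and error bounds.

This scale uses $O(n4^L)=O(\sqrt{nM})$ letters. Summing over powers of two up to $cM$ gives $O(\sqrt c\,M)$, which is at most $M/2$ for small $c$. □

**Proposition 11** (Synthesis without free layers). *Let $c>0$ be sufficiently small and let $n$ be an integer with $1\le n\le c\Phi(D,\sqrt M)$. There is a library of size at most $M/2$ for which every target on $[n]$ has a word of length at most $D$ and error $O(\nu(n)a_n)$.*

*Proof.* The hypothesis gives $n\le c\sqrt M$, so $M\ge c^{-2}$ is large. Put
$$L=\min\{n,\lceil\tfrac1{10}\log M\rceil\}.$$
Then $b_1=O(L)$ and $n/L=O(\nu(n))$. By (13), there is an integer constant $C_2$, independent of $c$, such that for every $w\le L$ the choice $\beta=C_2\lceil L/w\rceil$ is allowed in Lemma 9. It satisfies $g\beta\le4C_2n/w$. Set $C_3=32C_2$.

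Suppose first that $D\ge C_3$. Put $w=\lceil C_3n/D\rceil$ and $y=\sqrt M/D$. Then $w\le n$ and $n/D\le c\log(1+y)$. For small $c$, it follows that
$$w\le L,\qquad g\beta\le D/8,\qquad16^w\le16(1+y).$$
By (8), $n^2\le c^2M/(1+y)$. Also $16^L\le16\sqrt M$. The size (12) is therefore at most $(256C_2^2c^2+192C_2c)M\le M/2$.

If $|t|\le D-g\beta$, use the units and fragments of Lemma 8 directly. Otherwise $|t|\ge7g\beta$, and Lemma 9 applies. Both words have length at most $D$ and error at most $(n/L+1)a_n$.

Now suppose $D<C_3$. Store all points of $\Lambda_n$ whose $i$th coordinate is a multiple of $2^{-b_i}/n$. Their number is at most $4^n2^{\sum b_i}=e^{O(n)}$. Since $n\le cC_3\log(1+\sqrt M)$, this is at most $M/2$ for small $c$. Round $t/D$ down to this grid and repeat the resulting letter $D$ times. The error is at most $C_3a_n$. □

## C.4 Choosing the scale

*Proof of Theorem 2: upper bound.* Let
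$$R=Da_M+\sup_{k\le x\le N}\mu(x)a(x).$$
We must approximate every target within $O(R)$. Fix $c\le1$ small enough for both propositions, and put $c'=c/(4C_1)$.

If $c'k<1$, then $M$ is bounded because $k\ge\log(1+\sqrt M)$. The empty word then has error at most $Da_1=O(Da_M)$. Otherwise, let $n_-$ and $n_+$ be the largest powers of two not exceeding $c'k$ and $c'N$, respectively.

We need two bounds:
$$\nu(4n)a_n=O(R)\quad(n_-\le n\le n_+),\qquad Da_{n_+}=O(R). \tag{14}$$
For the first, $x=\max\{k,n/c'\}$ lies in $[k,N]$ and satisfies $4n\le x\le2n/c'$. Apply doubling and $\mu(x)\ge1/4$. For the second, doubling gives $a_{n_+}=O(a(N))$. If $D\le M$, then $D\le2\mu(N)$. If $D>M$, then $N\ge M\log2$, so $a(N)=O(a_M)$.

*The library.* Start with the library of Proposition 10. We arrange that every target supported on $[n_-]$ has a word of length at most $D+s$ and error $O(R)$.

If $k=\Phi(s,M)$ and $s\ge2C_1$, Lemma 6 gives
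$$\nu(n_-)\le C_1+2C_1c's\le s,$$
so this already holds. In every other case, $k\le4C_1\Phi(D,\sqrt M)$, because $s<2C_1$ implies
$$\Phi(s,M)\le2C_1\log(1+M)\le4C_1\Phi(1,\sqrt M).$$
Then $n_-\le c\Phi(D,\sqrt M)$, and we add the library of Proposition 11 at scale $n_-$. The total size is at most $M$.

*The word.* For a general target $t$, put $\tau(n)=D-\sum_{i\le n}t_i$. Truncating $t$ to $[n]$ costs at most $\tau(n)a_n$. If $\tau(n_-)\le\nu(2n_-)$, truncate to $[n_-]$ and use the word just described. By (14), the total error is $O(R)$.

Otherwise, let $n$ be the largest power of two in $[n_-,n_+]$ with $\tau(n)>\nu(2n)$. If $n=n_+$, truncate to $[n]$ and apply Proposition 10. The word has length at most $D$ and error at most $(D+\nu(n))a_n=O(R)$.

If $n<n_+$, maximality gives $\tau(2n)\le\nu(4n)$. Choose $0\le t'\le t$, supported on $[2n]$ and equal to $t$ on $[n]$, with
$$D-|t'|=\max\{\tau(2n),\nu(2n)\}.$$
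This is possible because the right side lies between $\tau(2n)$ and $\tau(n)$. The removed mass is at most $\nu(4n)$ and lies beyond $n$. Proposition 10 at scale $2n$ approximates $t'$ with at most $D$ letters. The total error is at most $2\nu(4n)a_n=O(R)$. □

*Proof of Corollary 3.* For $p\le1$, the function $\mu(x)x^{-p}$ is increasing, so (3) has order $M^{-p}+\mu(N)N^{-p}/D$. This has order $N^{-p}$, by Lemma 6 when $D\le M$ and by $N\asymp M$ otherwise.

For $p>1$ and $k\le x\le N$,
$$\frac{\log(eM/k)}{\log(eM/x)}\le1+\log(x/k)\lesssim(x/k)^{p-1}.$$
The supremum is therefore attained at $k$ up to a constant. For (5), use $k\asymp\sqrt M$. □

# D PROOF OF THE TASK-DEPENDENT LAW

Put $\kappa=\min\{D,M^\gamma\}$ and $\ell=\log(eM)$. Note that
$$\gamma\le\tfrac12,\qquad p(1-\gamma)/\gamma=p+1-1/q. \tag{15}$$

*Proof of Theorem 4: lower bound.* Apply Lemma 7 with
$$m=\kappa,\qquad n=\lceil\kappa\ell\rceil,\qquad h=n+\lceil2\kappa^{(1-\gamma)/\gamma}\rceil.$$
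We have $H(12m,M)\le24n$. If $\kappa=M^\gamma$, then $M/h\le n/2$. If $\kappa=D$, then $H(2D,M/h)\le4n$. Since $h=O(\ell\kappa^{(1-\gamma)/\gamma})$, the lemma and (15) give
$$DW_q(D,M)\gtrsim\ell^{-(p+1)}\kappa^{1/q-p}.$$
Equation (10) supplies the other term. □

*Proof of Theorem 4: upper bound.* For a small absolute constant $c$, set
$$b=\lceil p\log_2(2M)\rceil,\quad\beta=b+2,\quad n=\lfloor c\kappa/\beta\rfloor,\quad h=\lceil M^{1-\gamma}\rceil,\quad J=\lfloor M/2\rfloor.$$
If $n=0$ or $M$ is bounded, then $\kappa=O(\ell)$. Rounding down with the library $e_1,\dots,e_M$ gives error at most $\|a\|_q+Da_M$, which suffices. We may thus assume $1\le n\le h\le J$.

Take the library of Lemma 9 with $L=w=1$ and all $b_i=b$. Add $e_1,\dots,e_J$. Also add $f+(1-|f|)e_j$ for every fragment $f$ and every $n<j\le h$. For small $c$, the size is at most
$$16(n\beta)^2+48n\beta+M/2+4n\beta h\le M.$$

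Split a target into its head $t'$ on $[n]$ and its tail $t''$. If $|t'|\ge7n\beta$, apply Lemma 9 to the head and round the tail down to integers on $(n,J]$. The length is at most $\lceil|t'|\rceil+\lfloor|t''|\rfloor\le D$.

Otherwise, decompose the head by Lemma 8 and emit its units. Process its at most $n\beta$ fragments in turn, using the first applicable rule.

1. If the current tail is at least one at some $j\le h$, emit $f+(1-|f|)e_j$ and subtract $1-|f|$ from that coordinate.
2. If it is at least one at some $j>h$, emit $f$ and discard mass $1-|f|$ from that coordinate.
3. Otherwise, emit $f$.

Finally, round the remaining tail down on $(n,J]$. If rule 3 is never used, every letter removes mass one from the target, so the length is at most $D$. If it is used, the final rounding emits nothing, and the length is at most $8n\beta\le D$.

In all cases the error is at most
$$2^{-b}(\|a\|_q+a_1)+\|(a_i)_{i>n}\|_q+Da_J+n\beta a_h.$$
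The first and third terms are $O(DM^{-p})$. The second is $O(n^{1/q-p})$, where $n\gtrsim\kappa/\ell$. By (15), the last is $O(\kappa M^{-\gamma(p+1-1/q)})=O(\kappa^{1/q-p})$. Divide by $D$. □

# E PROOF OF THE VERTEX–EDGE LAW

For a vertex $v$, let $T_v$ be the cone generated by $P-v$. We use standard facts about polytopes: $T_v$ is pointed, it is generated by the edge directions at $v$, and each edge direction spans an exposed ray.

*Proof of Theorem 5: upper bound.* Let $B=\lfloor cD\rfloor$ for a small constant $c$, with $D$ large enough that $B\ge2$. Store all vertices. For each ordered pair $(v,u)$ of adjacent vertices, also store
$$v+B^{-j}(u-v),\qquad1\le j\le\alpha-1.$$
This uses at most $V+2E(\alpha-1)\le M$ letters.

Write a target as a convex combination $x=\sum_u\lambda_uu$ of vertices, and choose $v$ with $\lambda_v\ge1/V$. Every $u-v$ is a fixed nonnegative combination of the edge directions at $v$. Hence
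$$Dx=Dv+\sum_{u\ne v}\lfloor D\lambda_u\rfloor(u-v)+\sum_{u\text{ adjacent to }v}\xi_u(u-v),\qquad0\le\xi_u\le C,$$
where $C$ depends only on $P$.

Begin with $\lfloor D\lambda_u\rfloor$ copies of each $u\ne v$. Fill the other positions, at least $D/V$ of them, with $v$. Expand each $\xi_u$ in base $B$ to $\alpha-1$ places. Realize its integer part and digits by replacing copies of $v$ with $u$ and with the stored edge points. This takes at most $V(C+\alpha B)$ replacements, which is at most $D/V$ for small $c$ and large $D$. The sum of the word differs from $Dx$ by $O(B^{1-\alpha})$. □

*Proof of Theorem 5: lower bound.* Pointedness gives a constant $C$ such that
$$\sum_l\|y^l\|\le C\Big\|\sum_ly^l\Big\|\qquad(y^l\in T_v). \tag{16}$$
For each ordered edge $(v,u)$, choose a linear functional $\psi_{vu}$ that is nonnegative on $T_v$ and vanishes there exactly on the ray through $u-v$. Define
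$$\Gamma_{vu}=\{z\in P:\ 0<\|z-v\|<\delta,\ \ \psi_{vu}(z-v)<\delta\|z-v\|\}.$$
Choose $\delta>0$ so small that the $\delta$-balls about the vertices are disjoint and the $2E$ sets $\Gamma_{vu}$ are disjoint. The latter is possible because, for $u\ne u'$, the functional $\psi_{vu}+\psi_{vu'}$ has a positive minimum on the unit vectors of $T_v$.

Suppose $Q$ has worst-case error at most $\epsilon/D$, where $\epsilon=cD^{1-\alpha}$ and $c$ is sufficiently small. Applying (16) to a best word for the target $v$ gives a letter $z_v$ with $\|z_v-v\|\le C\epsilon/D<\delta$. These $V$ letters are distinct.

Fix an ordered edge $(v,u)$. Consider the targets $v+\xi(u-v)/D$ for $0\le\xi\le\xi_0$, where $\xi_0$ is a small positive constant independent of $c$. A best word satisfies
$$\sum_l(z^l-v)=\xi(u-v)+O(\epsilon). \tag{17}$$
By (16), all its letters are at distance less than $\delta$ from $v$. Applying $\psi_{vu}$ gives $\sum_l\psi_{vu}(z^l-v)=O(\epsilon)$. The letters outside $\Gamma_{vu}$ therefore contribute $O(\epsilon)$ to (17). All copies of $z_v$ together also contribute $O(\epsilon)$.

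If $(Q\cap\Gamma_{vu})\setminus\{z_v\}$ had at most $\alpha-1$ letters, their contribution to (17) would take at most $(D+1)^{\alpha-1}$ values. That many balls of radius $O(cD^{1-\alpha})$ would cover the fixed segment $[0,\xi_0](u-v)$, which is impossible for small $c$.

Each $\Gamma_{vu}$ thus contains at least $\alpha$ letters other than the $V$ already found. Hence $\#Q\ge V+2E\alpha>M$. Every library of size at most $M$ therefore has error greater than $cD^{-\alpha}$. □
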